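# Chaining Denoising Diffusions Across Scales: Cancellation, Sobolev Regularity, and Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** One denoising step is an optimal transport map, and its expansion is controlled by an average of the curvature. How much of this survives when the steps at all noise scales are composed? We study the composed map $T$, which carries the Gaussian $\gamma$ to $\mu=f\gamma$, assuming only that $|\log f(x)-\log f(y)|\le K|x-y|+L$. The density may be multimodal and nowhere continuous. For small $L$, we bound the Hilbert–Schmidt norm of $\nabla T-I$ in $L^q(\gamma)$ for $q=4/L-O(1)$, uniformly in the dimension. As a consequence, the whole chain expands a perturbation of complexity $M$ by at most a constant times $M^{1/q}$ in Wasserstein distance. The constant $4$ is optimal in both statements. For large $L$ the chain breaks down in every dimension $d\ge2$. For a generic density pinched between two constants, the expansion is infinite once the ratio of the constants exceeds $9$. Once the ratio reaches $135$, the map has unbounded variation on every ball, which cannot happen for a single optimal transport map.

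## 1 Introduction

Run the Ornstein–Uhlenbeck process from a data distribution $\mu=f\gamma$ on $\mathbb R^d$, and write its law at time $t$ as $\mu_t=e^{u_t}\gamma$. Liang, Dharmakeerthi and Koriyama (2026) view deterministic denoising as a chain of optimal transport steps $\mathbf i+\eta\nabla u_t$, and ask whether this chain amplifies a perturbation of its input. In continuous time the chain is

$$
T_t(x)=x+\int_t^\infty\nabla u_s(T_s(x))\,ds,\qquad T=\lim_{t\downarrow0}T_t,\qquad (T_t)_\#\gamma=\mu_t,\quad T_\#\gamma=\mu. \tag{1}
$$

They give two answers. Their Corollary 2 treats the whole chain by summing the worst-case curvature over all scales. Their Theorem 4 replaces the worst case by an average, the multi-scale complexity, but it treats only one infinitesimal step. It also requires a perturbation whose squared displacement is nowhere more than $M$ times its mean.

The average-case bound cannot simply be iterated, since a step does not preserve this class of perturbations. The worst-case sum already diverges for an arbitrarily small jump of the density along a corner (Example 2). We study the average-case question for the whole chain.

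**From One Step to All Scales.** We work with the class $\mathcal A(K,L)$ of probability measures $\mu=f\gamma$ such that

$$
|\log f(x)-\log f(y)|\le K|x-y|+L\qquad\text{for all }x,y. \tag{2}
$$

The constant $K$ allows well-separated modes, and $L$ allows arbitrary measurable roughness. Theorem 1 shows that, for small $L$,

$$
\int\|\nabla T-I\|_{\mathrm{HS}}^{\,q}\,d\gamma\le C(K,L),\qquad q=\frac4L-O(1),
$$

in every dimension. Theorem 2 deduces that the chain expands perturbations of complexity $M$ by at most $C(K,L)M^{1/q}$. No early stopping is needed, and the perturbation need not be small.

**Cancellation: Curvature and Vorticity.** Under (2), the curvature $\nabla^2u_t$ can be of order $L/t$, which is not integrable. We therefore keep its sign and integrate by parts. The columns of the Jacobian, viewed as vector fields, have an explicit divergence. Their vorticity is of second order, because each step of the chain is a gradient. These two facts replace the linear accumulation of curvature by a quadratic form, and an explicit weight makes that form negative when $qL<4$.

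**Breakdown: Many Optimal Maps versus One.** Theorem 3 shows that the exponent is sharp and that some restriction on $L$ is necessary. In the last three rows below, $d\ge2$ and $f$ is generic, in the sense of Baire, among densities pinched with ratio $e^L$.

| Ratio $e^L$ | Behavior of the chain |
|---|---|
| close to $1$ | Expansion is at most a constant times $M^{L/4+O(L^2)}$, for every $f$ and $d$ |
| any | Expansion is not $O(M^\alpha)$ for any $\alpha<\tanh(L/4)$ |
| above $9$ | Expansion is infinite for every $M>1$ |
| at least $135$ | $T$ has unbounded variation on every ball |

The upper and lower bounds match to leading order as $L\to0$. We do not determine the exact critical exponent at fixed $L$, and we do not claim that $9$ and $135$ are optimal.

### 1.1 Preliminaries and Notations

Let $\gamma=\mathcal N(0,I_d)$, $\mathsf s(t)=\sqrt{1-e^{-2t}}$ and $\mathsf r(t)=e^{-t}/\mathsf s(t)$. Note that $\mathsf r(t)^2\le1/(2t)$. The semigroup $P_tf(x)=\mathbb Ef(e^{-t}x+\mathsf s(t)Z)$, with $Z\sim\gamma$, has generator $\mathcal L=\Delta-x\cdot\nabla$. We put $u_t=\log P_tf$, so that $\nabla^2u_t=I+\nabla^2\log p_{\mu_t}$.

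The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor. For a vector field $\xi$ we write $(\nabla\xi)_{ij}=\partial_j\xi_i$. The divergence and Laplacian adapted to $\mu_t$ are

$$
\operatorname{div}_t\xi=\operatorname{div}\xi+\xi\cdot(\nabla u_t-y),\qquad \mathcal L_t=\operatorname{div}_t\nabla .
$$

The derivative along the chain, in the denoising direction, is $\mathsf D=-\partial_t+\nabla u_t\cdot\nabla$. Constants $C$ are universal, and constants $C_*$ depend only on $K$ and $L$.

**Definition 1** (Backward Expansion). For an absolutely continuous $\nu$ with finite second moment, let $\mathbf t$ be the optimal transport map from $\gamma$ to $\nu$. Following Liang et al. (2026, Definition 6), write $\nu\in\mathcal M(\gamma,M)$ if $|\mathbf t(x)-x|^2\le M\,W_2^2(\nu,\gamma)$ almost everywhere. The expansion of the chain is

$$
E_\mu(M)=\sup_{\nu\in\mathcal M(\gamma,M),\ \nu\ne\gamma}\frac{W_2(T_\#\nu,\mu)}{W_2(\nu,\gamma)} .
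$$

### 1.2 Related Work

The map (1) is the heat flow map of Kim and Milman (2012), known in generative modeling as the probability flow (Song et al., 2021). It differs in general from the optimal map (Tanana, 2017; Lavenant and Santambrogio, 2022).

Lipschitz estimates for $T$ follow from integrable pointwise curvature bounds (Mikulincer and Shenfeld, 2022; Neeman, 2022; Brigati and Pedrotti, 2024; Stéphanovitch, 2026). Pointwise bounds also underlie the stability results of Beyler and Bach (2025) and Chewi, Pooladian and Zhang (2025). Two results are closest to ours. Fathi, Mikulincer and Shenfeld (2024) prove a dimension-free Lipschitz estimate in the case $L=0$ of (2). Stéphanovitch (2024) shows that $T$ gains one derivative, up to a logarithm, when $\log f$ is Hölder continuous. We know of no earlier Sobolev estimate for $T$ under (2) with $L>0$.

For the optimal map, Caffarelli (1990) proved local $W^{1,q}$ estimates when the density has small oscillation, with a smallness condition depending on $q$ and $d$. Wang (1995) showed that smallness is needed. De Philippis and Figalli (2013) proved that $W^{1,1}$ regularity holds under any two-sided bound on the density. The dimension-free estimates of Bogachev and Kolesnikov (2013) require a weakly differentiable density. Theorem 1 is a global, dimension-free counterpart of Caffarelli's theorem for the denoising map. Theorem 3 shows that the De Philippis–Figalli theorem has no counterpart.

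The linearization of $\nabla T-I$ at $f=1$ is the second-order Riesz transform $\nabla^2(-\mathcal L)^{-1}$, so Theorem 1 is a nonlinear relative of the inequality of Meyer (1984). Our weight is modeled on the special functions of Burkholder (1984) for martingale transforms. Their use along the heat flow goes back to Nazarov and Volberg (2004). The lower bounds adapt the method of laminates (Conti, Faraco and Maggi, 2005; Astala, Faraco and Székelyhidi, 2008; Boros, Székelyhidi and Volberg, 2013). The new ingredients are the vorticity estimate, which lets such a weight act on the nonlinear flow, and the realization of laminates by separating noise scales.

## 2 The Backward Chain: Curvature and Vorticity

### 2.1 Curvature Function: Pointwise Bounds

**Proposition 1** (Curvature Bounds). *Let $\mu\in\mathcal A(K,L)$.*

1. *For every $k\ge1$ and $t>0$, $|\nabla^ku_t|\le C_{k,K,L}\,\mathsf r(t)^k$.*
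2. *If $0<L\le1$, there is $t_0=t_0(K,L)\in(0,1]$ such that, for $t\le t_0$,*

$$
|\nabla^ku_t|\le CL\,t^{-k/2}\quad(k=1,2,3),\qquad \nabla^2u_t\preceq\frac{0.242L+CL^2}{t}\,I .
$$

By the first bound, (1) has a unique solution, and $T_t$ is a smooth bi-Lipschitz diffeomorphism for $t>0$. Moreover $|T_t(x)-x|\le C_*$ and $|T-T_t|\le C_*\sqrt t$. The equation $\partial_t\mu_t=\operatorname{div}(\mu_t\nabla u_t)$ and the convergence $\mu_t\to\gamma$ give the push-forward identities in (1).

The numerical constant in the second bound matters: the proof of Theorem 1 uses $4\times0.242<1$.

### 2.2 Jacobian: Divergence and Vorticity

Let $J_t=(\nabla T_t)\circ T_t^{-1}$ be the Jacobian as a function of the current position $y$. Put $\Xi=J_t-I$, with columns $\Xi_1,\dots,\Xi_d$.

**Proposition 2** (Divergence and Vorticity). *For $t>0$,*

$$
\mathsf D\Xi=\nabla^2u_t\,(I+\Xi),\qquad \operatorname{div}_t\Xi_k=\big(y-T_t^{-1}(y)-\nabla u_t\big)_k, \tag{3}
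$$

$$
\mathsf D\nabla\Xi_k=[\nabla^2u_t,\nabla\Xi_k]+\nabla^3u_t[J_te_k]. \tag{4}
$$

Here $[A,B]=AB-BA$. The last term of (4) is a symmetric matrix, so only the commutator creates vorticity.

## 3 Backward Expansion: Chaining All Scales

**Theorem 1** (Dimension-Free Sobolev Estimate). *There is a universal constant $C_0\ge1$ with the following property. Let $K\ge0$, $0<L\le1/C_0$ and $q=4/L-C_0$. For every $d$ and every $\mu\in\mathcal A(K,L)$, the map $T$ belongs to $W^{1,q}_{\rm loc}$, and*

$$
\sup_{t>0}\int|\nabla T_t-I|^q\,d\gamma\le C_*,\qquad \int|\nabla T-I|^q\,d\gamma\le C_* .
$$

A uniformly continuous function satisfies (2) for every $L>0$, with $K$ determined by $L$ and the modulus of continuity. This gives the following.

**Corollary 1** (Continuous Densities). *If $\log f$ is uniformly continuous, then $\int|\nabla T-I|^q\,d\gamma$ is finite for every $q<\infty$. The bound depends only on $q$ and the modulus of continuity.*

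The next theorem extends the average-case analysis from one step to the whole chain.

**Theorem 2** (Backward Expansion: The Whole Chain). *Under the assumptions of Theorem 1, for every $M\ge1$ and every $\nu\in\mathcal M(\gamma,M)$,*

$$
W_2(T_\#\nu,\mu)\le C_*\,M^{1/q}\,W_2(\nu,\gamma).
$$

*Remark 1.* The chain started at a finite time $t$ is $T\circ T_t^{-1}$. The bi-Lipschitz constant of $T_t$ and the bound on $|\nabla T_t-I|$ depend only on $K,L,t$. Both theorems therefore carry over to this chain, with $\mu_t$ in place of $\gamma$ and constants that also depend on $t$.

## 4 Beyond Small Jumps: Sharpness and Breakdown

Fix $d\ge2$ and $L>0$. Let $\mathcal K=\{f:1\le f\le e^L\}$, a complete metric space under the $L^1(\gamma)$ distance. Each $f\in\mathcal K$ defines a measure $\mu_f\propto f\gamma$ in $\mathcal A(0,L)$, a map $T_f$, and an expansion $E_f$.

Let $\mathcal S\subset\mathcal K$ be the dense set of smooth $f$ that satisfy $1<f<e^L$ and are constant outside a compact set. For $f\in\mathcal S$ we have $|\nabla^ku_t|=O(e^{-kt})$ down to $t=0$. Hence $T_f$ is a smooth diffeomorphism, and its inverse $S_f$ is the flow of $-\nabla u_t$ from time $0$ to time $\infty$.

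A fine oscillation of the density changes the Jacobian by a single rank-one factor.

**Proposition 3** (Separation of Scales). *Let $f\in\mathcal S$. Take finitely many unit vectors $\theta_j$ and functions $\chi_j\in C_c^\infty$ with disjoint supports, such that $1<f\,(1\pm\sum_j|\chi_j|)<e^L$. Put $f_n=f\,\big(1+\sum_j\chi_j\cos(n\theta_j\cdot y)\big)$. Then, for every $y$,*

$$
\nabla S_{f_n}(y)-\nabla S_f(y)\Big(I+\sum_j\chi_j(y)\cos(n\theta_j\cdot y)\,\theta_j\theta_j^\top\Big)\longrightarrow0 .
$$

The directions $\theta_j$ may be chosen after looking at the Jacobian produced by the coarser scales. Repeating this choice leads to the following theorem.

**Theorem 3** (Sharpness and Breakdown). *For every $f$ in a residual subset of $\mathcal K$, the following hold.*

1. *$T_f\notin W^{1,q}(V)$ for every ball $V$ and every $q>\coth(L/4)$.*
2. *$\sup_{M\ge1}M^{-\alpha}E_f(M)=\infty$ for every $\alpha<\tanh(L/4)$.*
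3. *If $e^L>9$, then $E_f(M)=\infty$ for every $M>1$.*
4. *If $L>L_{\rm BV}:=2\log3+2\sqrt2\arctan\sqrt2$, then $T_f\notin BV(V)$ for every ball $V$. This covers $e^L\ge135$.*

**Corollary 2** (Critical Exponent). *Fix $d\ge2$ and $K\ge0$. Let $q_*(L)$ be the supremum of those $q$ for which $T\in W^{1,q}_{\rm loc}$ for all $\mu\in\mathcal A(K,L)$. For $L\le1/C_0$,*

$$
\frac4L-C_0\le q_*(L)\le\coth\frac L4=\frac4L+O(L).
$$

*Remark 2.* The optimal map from $\gamma$ to $\mu_f$ is monotone, so it always has locally bounded variation. Part 4 shows that this property is lost under composition of the optimal denoising steps. The loss occurs for bounded perturbations of the Gaussian, all of which satisfy a log-Sobolev inequality.

## 5 Examples

**Example 1** (Reweighted Gaussian Mixture). Let $\rho$ be supported in the ball of radius $K$. The logarithm of the density of $\rho*\gamma$ with respect to $\gamma$ is $K$-Lipschitz. Reweight this mixture by any measurable function with values in $[1,e^L]$, such as a preference based on a hard classifier. The result lies in $\mathcal A(K,L)$. For small $L$, Theorems 1 and 2 apply regardless of the dimension, the number of modes, or the shape of the decision boundary.

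**Example 2** (A Corner). In the plane, take $f(y)=1+\epsilon\operatorname{sign}(y_1^2-y_2^2)$. The origin is fixed by the chain, and $\nabla^2u_t(0)=\frac{2\epsilon}\pi\mathsf r(t)^2\operatorname{diag}(1,-1)$. Thus $\|\nabla T_t(0)\|_{\rm op}=\mathsf s(t)^{-2\epsilon/\pi}\to\infty$. Worst-case chaining fails for every $\epsilon>0$, while Theorem 1 controls moments of order about $2/\epsilon$.

**Example 3** (One Dimension). For $d=1$, the map $T$ is the monotone rearrangement, and $T'(x)=e^{(T(x)^2-x^2)/2}/f(T(x))$ is locally bounded for every $L$. The loss of regularity in Theorem 3 requires stretching in different directions at different scales, so one-dimensional examples cannot reveal it.

## References

- K. Astala, D. Faraco, L. Székelyhidi (2008). Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa* 7.
- E. Beyler, F. Bach (2025). Convergence of deterministic and stochastic diffusion-model samplers. arXiv:2508.03210.
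- V. Bogachev, A. Kolesnikov (2013). Sobolev regularity for the Monge–Ampère equation in the Wiener space. *Kyoto J. Math.* 53.
- N. Boros, L. Székelyhidi, A. Volberg (2013). Laminates meet Burkholder functions. *J. Math. Pures Appl.* 100.
- G. Brigati, F. Pedrotti (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
- D. Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.
- L. Caffarelli (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131.
- S. Chewi, A.-A. Pooladian, M. Zhang (2025). Stability of the Kim–Milman flow map. arXiv:2511.01154.
- S. Conti, D. Faraco, F. Maggi (2005). A new approach to counterexamples to $L^1$ estimates. *Arch. Ration. Mech. Anal.* 175.
- G. De Philippis, A. Figalli (2013). $W^{2,1}$ regularity for solutions of the Monge–Ampère equation. *Invent. Math.* 192.
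- M. Fathi, D. Mikulincer, Y. Shenfeld (2024). Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE* 63.
- Y.-H. Kim, E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- H. Lavenant, F. Santambrogio (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133.
- T. Liang, K. Dharmakeerthi, T. Koriyama (2026). Denoising diffusions with optimal transport: localization, curvature, and multi-scale complexity. *TMLR*; arXiv:2411.01629.
- P.-A. Meyer (1984). Transformations de Riesz pour les lois gaussiennes. *Séminaire de Probabilités* XVIII.
- D. Mikulincer, Y. Shenfeld (2022). On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382.
- F. Nazarov, A. Volberg (2004). Heat extension of the Beurling operator and estimates for its norm. *St. Petersburg Math. J.* 15.
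- J. Neeman (2022). Lipschitz changes of variables via heat flow. arXiv:2201.03403.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- A. Stéphanovitch (2024). Smooth transport map via diffusion process. arXiv:2411.10235.
- A. Stéphanovitch (2026). Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065.
- A. Tanana (2017). Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. arXiv:1709.06464.
- X.-J. Wang (1995). Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* 123.

## A Proofs

Section A.1 establishes the pointwise bounds and identities. Section A.2 proves the estimates for the whole chain. Section A.3 constructs the densities of Theorem 3.

### A.1 Proofs for Section 2

**Proof of Proposition 1.** The function $h(x)=L/2+\inf_y\{\log f(y)+K|x-y|\}$ is $K$-Lipschitz, and $\varphi=\log f-h$ satisfies $|\varphi|\le L/2$. Put $h_t=\log P_te^h$ and $\varphi_t=u_t-h_t$. Then

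$$
|\nabla h_t|\le K,\qquad|\varphi_t|\le L/2. \tag{5}
$$

Fix $t,x$, and write $x_z=e^{-t}x+\mathsf sz$ and $\pi(z)=f(x_z)/P_tf(x)$. Shifting the Gaussian variable gives

$$
\frac{\nabla^kP_tf(x)}{P_tf(x)}=\mathsf r^k\,\mathbb E\big[(\pi(Z)-1)H_k(Z)\big],
$$

where $H_k$ is the $k$-th Hermite tensor. By Bessel's inequality, the Hilbert–Schmidt norm of the expectation is at most $\sqrt{k!}\,\|\pi-1\|_{L^2(\gamma)}$. The tensor $\nabla^ku_t$ is a linear combination of products of these tensors, of total order $k$. Hence

$$
|\nabla^ku_t|\le C_k\,\mathsf r^k\,\|\pi-1\|_2\,(1+\|\pi-1\|_2)^{k-1}.
$$

Factor $\pi=\pi_0m$, with $\pi_0=e^{h(x_z)-h_t(x)}$ and $m=e^{\varphi(x_z)-\varphi_t(x)}$. The function $m$ takes values in an interval $[m_0,e^Lm_0]$ containing $1$. The function $\log\pi_0$ is $K\mathsf s$-Lipschitz, and it has nonpositive mean because $\mathbb E\pi_0=1$. Gaussian concentration gives $\mathbb E\pi_0^2\le e^{2K^2\mathsf s^2}$. Therefore

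$$
\|m-1\|_\infty\le e^L-1,\qquad\|\pi-m\|_2\le e^L\big(e^{2K^2\mathsf s^2}-1\big)^{1/2}.
$$

This proves part 1.

For part 2, choose $t_0$ so that $\|\pi-m\|_2\le L^2$ for $t\le t_0$. Then $\|\pi-1\|_2\le3L$, which gives the first bounds. For a unit vector $\theta$, put $Z_\theta=Z\cdot\theta$. Since $\mathbb E(Z_\theta^2-1)=0$,

$$
\theta^\top\nabla^2u_t\,\theta\le\mathsf r^2\,\mathbb E[\pi\,(Z_\theta^2-1)]\le\frac1{2t}\Big((e^L-1)\,\mathbb E(Z_\theta^2-1)_++\sqrt2L^2\Big).
$$

Finally, $\frac12\mathbb E(Z_\theta^2-1)_+=(2\pi e)^{-1/2}<0.242$. $\square$

**Proof of Proposition 2.** Differentiating (1) gives $\mathsf DJ_t=\nabla^2u_t\,J_t$, which is the first identity. Equation (4) follows from the rule $\nabla(\mathsf D\xi)=\mathsf D\nabla\xi+\nabla\xi\,\nabla^2u_t$.

For a test function $\psi$,

$$
\int J_te_k\cdot\nabla\psi\,d\mu_t=\int\partial_k(\psi\circ T_t)\,d\gamma=\int x_k\,\psi\circ T_t\,d\gamma .
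$$

Thus $\operatorname{div}_t(J_te_k)=-(T_t^{-1})_k$. Subtract $\operatorname{div}_te_k=\partial_ku_t-y_k$. $\square$

### A.2 Proofs for Section 3

**Proof of Theorem 1.** The constant $C_0$ is chosen at the end, and no constant $C$ depends on it. Since $L\le1/C_0$, we may assume that $L$ is smaller than any fixed universal constant. Put

$$
\varepsilon=1/q\in[L/4,L/3],\qquad\delta=C_0L/4\le1/4 .
$$

Then $qL=4-4\delta$.

*Step 1: Normalized quantities.* Define

$$
R=(q^2+|\Xi|^2)^{1/2},\qquad\Theta=\Xi/R,\qquad\Pi=\Theta\Theta^\top,
$$

so that $|\Theta|\le1$, $0\preceq\Pi\preceq I$ and $\|J_t\|_{\rm op}\le2R$. Set

$$
v=q\nabla u_t,\quad a=q\nabla\varphi_t,\quad N_k=\frac qR\nabla\Xi_k,\quad\Omega_k=N_k-N_k^\top,\quad z_k=\frac qR\operatorname{div}_t\Xi_k .
$$

Write $|N|^2=\sum_k|N_k|^2$, and likewise for $\Omega$. With $\Theta_k$ denoting the columns of $\Theta$, put

$$
b=\nabla\log R^q=\sum_kN_k^\top\Theta_k,\qquad\omega=\sum_k\Omega_k\Theta_k .
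$$

Then $\sum_kN_k\Theta_k=b+\omega$, $|b|\le|N|$ and $|\omega|\le|\Omega|$. By (3), (5) and $R\ge q$,

$$
|v-a|\le C_*,\qquad|z|\le\varepsilon|a|+C_* . \tag{6}
$$

Also by (3),

$$
\lambda:=\mathsf D\log R^q=\operatorname{tr}(\nabla v\,\Pi)+R^{-1}\operatorname{tr}(\nabla v\,\Theta).
$$

Equation (4) becomes

$$
\begin{aligned}
\mathsf DN_k&=\varepsilon[\nabla v,N_k]-\varepsilon\lambda N_k+R^{-1}\nabla^2v[J_te_k],\\
\mathsf D\Omega_k&=\varepsilon[\nabla v,N_k+N_k^\top]-\varepsilon\lambda\Omega_k .
\end{aligned} \tag{7}
$$

We claim that there is $t_1=t_1(K,L)\in(0,t_0]$ such that, for $t\le t_1$,

$$
t\lambda\le0.97,\qquad t|\lambda|+t^{1/2}|v|+t|\nabla v|+t^{3/2}|\nabla^2v|+t^{1/2}|N|\le C. \tag{8}
$$

Everything except the bound on $N$ follows from Proposition 1 and $qL\le4$.

To bound $N$, first apply Gronwall's inequality to (3) and (4), starting from $\Xi=0$ at $t=\infty$. It bounds $|\Xi|$ and $|\nabla\Xi|$ at any positive time in terms of that time, $K$ and $L$. For $t\le t_0$, (7) gives $\mathsf D|N|\le|N|/(4t)+Ct^{-3/2}$. Hence $|N|\le C_*t^{-1/4}+Ct^{-1/2}$, and a small enough $t_1$ yields (8).

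Write $\langle F\rangle=\langle F\rangle_t=\int F\,R^q\,d\mu_t$. Since $\mu_t$ is transported by the chain,

$$
-\frac d{dt}\langle F\rangle=\langle\mathsf DF+\lambda F\rangle. \tag{9}
$$

Our goal is to bound $\langle1\rangle$. On compact subintervals of $(0,\infty)$, the fields above and their spatial derivatives are bounded, and $\mu_t$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

*Step 2: The vorticity is of second order.* From (7)–(9) and Young's inequality,

$$
\begin{aligned}
-\frac d{dt}\langle t|\Omega|^2\rangle&\le\big\langle(-0.03+C\varepsilon)|\Omega|^2+C\varepsilon|\Omega||N|\big\rangle\le-0.01\langle|\Omega|^2\rangle+C\varepsilon^2\langle|N|^2\rangle,\\
-\frac d{dt}\langle t|N|^2\rangle&\le\big\langle(-0.03+C\varepsilon)|N|^2+4t|N||\nabla^2v|\big\rangle\le-0.01\langle|N|^2\rangle+C\langle t^2|\nabla^2v|^2\rangle .
\end{aligned}
$$

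Differentiating $\partial_tu_t=\mathcal Lu_t+|\nabla u_t|^2$ gives

$$
\mathsf Dv=-\mathcal L_tv+v,\qquad\mathsf D\nabla v=-\mathcal L_t\nabla v+2\nabla v-2\varepsilon(\nabla v)^2 .
$$

For a tensor field $F$, integration by parts gives $2\langle F\cdot\mathcal L_tF\rangle\le\langle-|\nabla F|^2+|b|^2|F|^2\rangle$. By (8), $t|b|^2\le C$. Therefore

$$
\begin{aligned}
\frac d{dt}\langle t^2|\nabla v|^2\rangle&\le-\langle t^2|\nabla^2v|^2\rangle+C\langle t|\nabla v|^2\rangle,\\
\frac d{dt}\langle t|v|^2\rangle&\le-\langle t|\nabla v|^2\rangle+C\langle|v|^2\rangle .
\end{aligned}
$$

Integrate these four inequalities over $[t,t_1]$, and substitute each into the preceding one. In the first two, the boundary term with the unfavorable sign is at $t_1$ and is at most $C_*$. In the last two, it is at $t$ and is at most $C\langle1\rangle_t$, by (8). Using (6), we obtain

$$
\int_t^{t_1}\langle|\Omega|^2\rangle\le C\varepsilon^2\Big(\langle1\rangle_t+\int_t^{t_1}\langle|a|^2\rangle\Big)+C_*\Big(1+\int_t^{t_1}\langle1\rangle\Big). \tag{10}
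$$

*Step 3: The weight.* By (5), the function $\sigma=q\varphi_t$ satisfies $|\sigma|\le2-2\delta$. Define

$$
G_0(\sigma)=\begin{cases}2+\sigma,&\sigma\le0,\\(2-\sigma)e^\sigma,&\sigma\ge0,\end{cases}\qquad G=G_0-\delta e^{\sigma/2}.
$$

The function $G_0$ is $C^2$, and both $G_0''$ and $G_0''-2G_0'+G_0$ are nonpositive. Both of these differential operators send $e^{\sigma/2}$ to $e^{\sigma/2}/4$. So, on the range of $\sigma$,

$$
\delta/3\le G\le C,\qquad|G'|\le C,\qquad G''+c\,(G-2G')\le-\delta/11\quad\text{for all }c\in[0,1]. \tag{11}
$$

From now on, $G$ stands for $G(q\varphi_t)$.

*Step 4: Two integrations by parts.* Subtracting the equations for $u_t$ and $h_t$ gives $\mathsf D\sigma=-\mathcal L_t\sigma+\varepsilon|a|^2$. By (9),

$$
-\frac d{dt}\langle G\rangle=\big\langle(G''+\varepsilon G')|a|^2+G'\,a\cdot b\big\rangle+\mathrm I+\mathrm{II}, \tag{12}
$$

where, with $H=GR^{q-2}$,

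$$
\mathrm I=\sum_k\int H\,\Xi_k^\top(\nabla v)\,\Xi_k\,d\mu_t,\qquad\mathrm{II}=\sum_k\int H\,\Xi_k\cdot\nabla v_k\,d\mu_t .
$$

We have $\nabla H=R^{q-2}p$, where $p=G'a+(1-2\varepsilon)Gb$. Moving the derivative $\Xi_k\cdot\nabla$ off $v$ gives

$$
\mathrm I=-\big\langle p\cdot\Pi v+\varepsilon G\,v\cdot(b+\omega+\Theta z)\big\rangle,\qquad
\mathrm{II}=-\big\langle R^{-1}(p\cdot\Theta v+\varepsilon G\,v\cdot z)\big\rangle. \tag{13}
$$

A second expression for $\mathrm I$ comes from Bochner's identity:

$$
\int\operatorname{div}_t\xi\,\operatorname{div}_t\zeta\,d\mu_t=\int\Big(\operatorname{tr}(\nabla\xi\,\nabla\zeta)+\xi^\top(I-\nabla^2u_t)\,\zeta\Big)d\mu_t .
$$

To verify it, integrate by parts twice and use $\partial_j\operatorname{div}_t\xi=\operatorname{div}_t\partial_j\xi+((\nabla^2u_t-I)\xi)_j$. Take $\xi=\Xi_k$ and $\zeta=qH\Xi_k$, and sum over $k$:

$$
\mathrm I=\Big\langle p\cdot(b+\omega-\Theta z)+\varepsilon G\Big(\sum_k\operatorname{tr}N_k^2-|z|^2\Big)+qG|\Theta|^2\Big\rangle. \tag{14}
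$$

Note that $\sum_k\operatorname{tr}N_k^2\ge-|\Omega|^2/4$.

Let $\varrho=\varepsilon|a|+|\Omega|+C_*$. By (6), each of $|\omega|$, $|z|$, $|v-a|$, $\varepsilon|v|$ and $|v|/R$ is at most $\varrho$. Write $\mathrm I$ as twice its expression in (13) minus its expression in (14). With universal implied constants,

$$
\mathrm I+\mathrm{II}\le\big\langle-p\cdot\big(b+2\Pi a+O(\varrho)\big)+G\,b\cdot O(\varrho)+O(\varrho^2)\big\rangle .
$$

Insert this into (12) and expand $p$. The terms $G'a\cdot b$ cancel, leaving

$$
-\frac d{dt}\langle G\rangle\le\Big\langle G''|a|^2-2G'\,a\cdot\Pi a-(1-2\varepsilon)G\Big(|b|^2+2b\cdot\big(\Pi a+O(\varrho)\big)\Big)+O(|a|\varrho+\varrho^2)\Big\rangle .
$$

Complete the square in $b$, and use $|\Pi a|^2\le a\cdot\Pi a$:

$$
-\frac d{dt}\langle G\rangle\le\big\langle G''|a|^2+(G-2G')\,a\cdot\Pi a+C(|a|\varrho+\varrho^2)\big\rangle .
$$

Since $0\le a\cdot\Pi a\le|a|^2$, property (11) and Young's inequality give

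$$
-\frac d{dt}\langle G\rangle\le-\Big(\frac\delta{11}-C\varepsilon\Big)\langle|a|^2\rangle+\frac C\varepsilon\langle|\Omega|^2\rangle+C_*\langle1\rangle. \tag{15}
$$

*Step 5: Conclusion.* Integrate (15) over $[t,t_1]$, and apply (10) and $G\ge\delta/3$:

$$
\Big(\frac\delta3-C\varepsilon\Big)\langle1\rangle_t+\Big(\frac\delta{11}-C\varepsilon\Big)\int_t^{t_1}\langle|a|^2\rangle\le C_*\Big(1+\int_t^{t_1}\langle1\rangle\Big).
$$

We have $\delta\ge\frac34C_0\varepsilon$, so a large universal $C_0$ makes both coefficients on the left positive. Gronwall's inequality then yields

$$
\int R^q\,d\mu_t\le C_*\qquad\text{for all }t\le t_1 . \tag{16}
$$

For $t\ge t_1$, the pointwise bound of Step 1 applies. Since $\int|\nabla T_t-I|^q\,d\gamma=\int|\Xi|^q\,d\mu_t$, the first claim follows. The claims about $T$ follow from the uniform convergence $T_t\to T$ and weak lower semicontinuity. $\square$

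**Proof of Theorem 2.** Define the oscillation

$$
O_\eta(x)=\sup_{|x'-x|\le\eta}|T(x')-T(x)| .
$$

Fix $t\le t_1$ and put $\hat R=R\circ T_t$. By (8), $|\nabla\log R|=\varepsilon|b|\le t^{-1/2}$. Also $\|\nabla T_t\|_{\rm op}\le2\hat R$. Hence $1/\hat R$ is $2t^{-1/2}$-Lipschitz.

Suppose that $\eta\hat R(x)\le\sqrt t/4$. Then $\hat R\le2\hat R(x)$ on the ball of radius $\eta$ about $x$, so $|T_t(x')-T_t(x)|\le\sqrt t$ on that ball. Proposition 1 gives $|T-T_t|\le\sqrt t$, and therefore $O_\eta(x)\le3\sqrt t$. By (16) and Markov's inequality,

$$
\gamma(O_\eta>w)\le C_*(\eta/w)^q \tag{17}
$$

for $0<w\le3\sqrt{t_1}$. Since $O_\eta\le\eta+C_*$ everywhere, (17) extends to all $w>0$ after enlarging $C_*$. As $q>2$, integrating (17) shows that every measurable set $A$ satisfies

$$
\int_AO_\eta^2\,d\gamma\le C_*\,\eta^2\,\gamma(A)^{1-2/q}.
$$

Let $\nu\in\mathcal M(\gamma,M)$ and $W=W_2(\nu,\gamma)$. Put $A_0=\{|\mathbf t-\mathbf i|\le W\}$ and $A_j=\{2^{j-1}W<|\mathbf t-\mathbf i|\le2^jW\}$ for $j\ge1$. Then $\gamma(A_j)\le4^{1-j}$, and $A_j$ is null unless $4^j\le4M$. Consequently,

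$$
W_2^2(T_\#\nu,\mu)\le\sum_j\int_{A_j}O_{2^jW}^2\,d\gamma\le C_*W^2\sum_{1\le4^j\le4M}4^{2j/q}\le C_*W^2M^{2/q}.\qquad\square
$$

### A.3 Proofs for Section 4

In this subsection, constants may depend on all fixed data.

**Proof of Proposition 3.** Let $u_t^n=\log P_tf_n$. For $A\in C_c^\infty$ and a unit vector $\theta$, four integrations by parts in the Gaussian variable give $|P_t(Ae^{in\theta\cdot y})|\le C(1+n\mathsf s)^{-4}$. Since $\nabla^kP_t=e^{-kt}P_t\nabla^k$ and $f,f_n\ge1$,

$$
|\nabla^k(u_t^n-u_t)|\le Ce^{-kt}n^k(1+n\mathsf s(t))^{-4},\qquad k=1,2. \tag{18}
$$

We split the forward flow at time $B/n^2$, where $B\ge1$ is fixed.

*After time $B/n^2$.* For $k=1$, the integral of (18) over $(0,\infty)$ is $O(1/n)$. Thus the two forward trajectories from $y$ stay within $O(1/n)$ of each other. For $k=2$, the integral over $(B/n^2,\infty)$ is $O(1/B)+o(1)$. By Gronwall's inequality, the Jacobian of the $f_n$-flow over this interval, along the trajectory of $y$, is $\nabla S_f(y)+O(1/B)+o(1)$.

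*Before time $B/n^2$.* At most one $\chi_j(y)$ is nonzero. Fix that index $j$, or any index if there is none. Pass to a subsequence along which $n\theta_j\cdot y\to\vartheta$ modulo $2\pi$. Then

$$
P_{s/n^2}f_n(y+x/n)\longrightarrow f(y)\,m_s(x),\qquad m_s(x)=1+\chi_j(y)e^{-s}\cos(\vartheta+\theta_j\cdot x),
$$

locally uniformly in $(s,x)$, together with all $x$-derivatives. The rescaled flow and its Jacobian therefore converge to those of $\dot x=-\nabla\log m_s(x)$.

This limiting flow acts only in the direction $\theta_j$, and it transports the solution $m_s$ of the heat equation. By conservation of mass, its Jacobian at time $B$, started from $x=0$, is

$$
I+\Big(\frac{m_0(0)}{m_B(x(B))}-1\Big)\theta_j\theta_j^\top=I+\chi_j(y)\cos\vartheta\;\theta_j\theta_j^\top+O(e^{-B}).
$$

Multiply the two Jacobians, let $n\to\infty$, and then let $B\to\infty$. Every subsequence has a further subsequence of the kind just used, so the claim follows. $\square$

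For $f\in\mathcal S$, we use two measures of stretching:

$$
\ell_f^{\rm A}=1/|(\nabla S_f)^\top e_1|,\qquad\ell_f^{\rm B}=|(\nabla S_f)^{-1}e_1|=|\partial_1T_f|\circ S_f .
$$

The Cauchy–Schwarz inequality gives $\ell_f^{\rm A}\le\ell_f^{\rm B}$.

**Lemma 1** (Unbounded Stretching). *Consider either of the following cases:*

- *(A) $\ell=\ell^{\rm A}$ and $q>\coth(L/4)$;*
- *(B) $\ell=\ell^{\rm B}$, $q=1$ and $L>L_{\rm BV}$.*

*For every $f_0\in\mathcal S$ and every ball $U$, the integral $\int_U\ell_f^q\,d\mu_f$ is unbounded over those $f\in\mathcal S$ that equal $f_0$ outside $U$.*

*Proof.* Let $\mathcal C=\{0,1\}$ in case (A), and $\mathcal C=[0,1]$ in case (B).

*Step 1: The effect of one factor.* Let $\ell_f(y,\theta,m)$ be the value of $\ell_f(y)$ after $\nabla S_f(y)$ is multiplied on the right by $I+(m-1)\theta\theta^\top$. For each $y$ and $c\in\mathcal C$, there is a unit vector $\theta$ such that

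$$
\ell_f(y,\theta,m)=\ell_f(y)\,(1-c+cm^{-2})^{1/2}\qquad\text{for all }m>0. \tag{19}
$$

In case (A), take $\theta$ orthogonal or parallel to $(\nabla S_f)^\top e_1$. In case (B), take $\theta$ with squared cosine $c$ to $(\nabla S_f)^{-1}e_1$. This is where $d\ge2$ is used.

For a $C^2$ function $g$, the second derivative at $m=1$ of

$$
m\longmapsto m\,(1-c+cm^{-2})^{q/2}\,g(w+\log m)
$$

equals

$$
\mathcal G_cg(w)=g''+(1-2qc)g'+\big(qc+q(q-2)c^2\big)g .
$$

*Step 2: A test function.* Solve $\max_{c\in\mathcal C}\mathcal G_cg=\eta$ with $g(0)=0$ and $g'(0)=1$. This is a second-order equation with a globally Lipschitz right-hand side.

When $\eta=0$, and as long as $g>0$, the ratio $\beta=g'/g$ satisfies $\beta(0+)=+\infty$ and $\beta'=-Q(\beta)$, where

$$
Q(\beta)=\max_{c\in\mathcal C}\big\{\beta^2+(1-2qc)\beta+qc+q(q-2)c^2\big\}.
$$

In both cases $Q>0$, so the first positive zero of $g$ is at $L_*=\int_{\mathbb R}d\beta/Q(\beta)$. We compute this integral.

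- In case (A), $Q(\beta)=\max\{(\beta+\frac12)^2,(\beta+\frac12-q)^2\}-\frac14$. Thus $L_*=2\log\frac{q+1}{q-1}<L$.
- In case (B), $Q(\beta)=2\beta^2+\frac14$ for $|\beta|\le\frac12$, and $Q(\beta)=\beta^2+|\beta|$ otherwise. Thus $L_*=L_{\rm BV}<L$.

The zero is simple, by uniqueness for the differential equation, so it persists for small $\eta>0$. Fix such an $\eta$ and translate. We obtain an interval $[w_-,w_+]\subset(0,L)$ such that $g$ is positive in its interior and has simple zeros at its ends. Put $\bar g=g\,\mathbf 1_{[w_-,w_+]}$. Then $\bar g$ is continuous, and $\bar g\ge g$ in a neighborhood of $[w_-,w_+]$.

For $w\in[w_-,w_+]$, choose $c\in\mathcal C$ with $\mathcal G_cg(w)=\eta$. Put $m=1+\tau\cos\vartheta$. Taylor's formula gives, uniformly in $w$,

$$
\frac1{2\pi}\int_0^{2\pi}m\,(1-c+cm^{-2})^{q/2}\,\bar g(w+\log m)\,d\vartheta\ge g(w)+\frac{\eta\tau^2}4+o(\tau^2). \tag{20}
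$$

Fix $\tau>0$ and $\kappa>0$ so small that the right side exceeds $(1+3\kappa)g(w)$ and $w+\log(1\pm\tau)\in(0,L)$, for all such $w$.

*Step 3: Iteration.* Define

$$
\Phi(f)=\int_U\ell_f^q\,\bar g(\log f)\,f\,d\gamma .
$$

After a modification of $f_0$ inside $U$, we may start from an $f$ with $\Phi(f)>0$. We show that any such $f$ can be changed inside $U$ so that $\Phi$ grows by a factor of at least $1+\kappa$.

Let $U'=\{y\in U:w_-<\log f(y)<w_+\}$. By (19) and (20), each $y\in U'$ has a direction $\theta$ for which

$$
\frac1{2\pi}\int_0^{2\pi}m\,\ell_f(y,\theta,m)^q\,\bar g\big(\log(mf(y))\big)\,d\vartheta>(1+3\kappa)\,\ell_f(y)^q\,\bar g(\log f(y)). \tag{21}
$$

By continuity, the same direction works near $y$. Using Vitali's covering theorem, choose finitely many disjoint closed balls in $U'$, each with one such direction $\theta_j$, that cover all but an arbitrarily small part of $U'$. Choose cutoffs $0\le\chi_j\le\tau$ supported in these balls and equal to $\tau$ on all but an arbitrarily small part of them.

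Form $f_n\in\mathcal S$ as in Proposition 3. On the set $\{\chi_j=\tau\}$, the integrand of $\Phi(f_n)$ differs by a pointwise $o(1)$ from $f(y)$ times the integrand in (21), evaluated at $\vartheta=n\theta_j\cdot y$. Fatou's lemma and averaging over this fast phase give $\liminf_n\Phi(f_n)\ge(1+2\kappa)\Phi(f)$.

Repeating the construction makes $\Phi$ arbitrarily large. Since $\bar g$ and $\int f\,d\gamma$ are bounded, the lemma follows. $\square$

**Lemma 2** (Stretching Forces Expansion). *Let $f\in\mathcal S$, let $V$ be open, and let $M\gamma(V)>1$. There is $c>0$, depending only on $M\gamma(V)$, such that*

$$
E_f(M)^2\ge\frac c{\gamma(V)}\int_V(\ell_f^{\rm A}\circ T_f)^2\,d\gamma .
$$

*Proof.* We perturb $\gamma$ by opening thin parallel gaps.

For $P>4$, let $\psi$ be the $P$-periodic function that equals $1$ on $(0,P/2-2]$, equals $-1$ on $[P/2+2,P)$, and is linear in between. It has mean zero and mean square $1-8/(3P)$. As a distribution, $\psi'\ge-1/2$. The range of $s\mapsto s+\psi(s)$ omits $P\mathbb Z+(-1,1)$. Let $\Psi$ be a periodic primitive of $\psi$.

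Choose $P$ with $(1-\frac8{3P})M\gamma(V)>1$. Take a compact set $V_0\subset V$ for which the same inequality holds, and a cutoff $\chi\in C_c^\infty(V;[0,1])$ equal to $1$ near $V_0$. For small $\eta$, the function

$$
x\longmapsto|x|^2/2+\eta^2\chi(x)\Psi(x_1/\eta)
$$

is strongly convex. Its gradient is therefore the optimal map from $\gamma$ to an absolutely continuous measure $\nu_\eta$. The displacement is $\eta\chi(x)\psi(x_1/\eta)e_1+O(\eta^2)$. It follows that $\nu_\eta\in\mathcal M(\gamma,M)$ for small $\eta$, and that

$$
W_2^2(\nu_\eta,\gamma)\le\eta^2\big(\gamma(V)+o(1)\big).
$$

Let $x\in V_0$ satisfy $x_1/\eta\in P\mathbb Z+(-\frac12,\frac12)$. Every $x'\in\operatorname{supp}\nu_\eta$ in a fixed neighborhood of $V_0$ has $|x_1'-x_1|\ge\eta/2$. The first coordinate of $S_f$ has gradient of norm $1/\ell_f^{\rm A}$. Hence, uniformly in these $x$,

$$
\operatorname{dist}\big(T_f(x),T_f(\operatorname{supp}\nu_\eta)\big)\ge\frac\eta2\big(\ell_f^{\rm A}(T_f(x))-o(1)\big).
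$$

These points occupy an asymptotic fraction $1/P$ of $V_0$, so

$$
\liminf_{\eta\to0}\eta^{-2}W_2^2\big((T_f)_\#\nu_\eta,\mu_f\big)\ge\frac1{4P}\int_{V_0}(\ell_f^{\rm A}\circ T_f)^2\,d\gamma .
$$

Let $V_0$ increase to $V$. $\square$

**Proof of Theorem 3.** We first check that $f_n\to f$ in $\mathcal K$ implies $T_{f_n}\to T_f$ locally uniformly. For $t>0$, the gradients $\nabla\log P_tf_n$ converge pointwise, and they obey the bounds of Proposition 1(1) uniformly in $n$. By Gronwall's inequality, the maps at time $t$ converge locally uniformly. The remaining part of the chain moves points by at most $C_*\sqrt t$, which proves the claim. Since $|T_f(x)-x|\le C_*$, the function $f\mapsto W_2((T_f)_\#\nu,\mu_f)$ is also continuous for each $\nu$.

By Baire's theorem, it suffices to cover the exceptions to each part by countably many closed sets with empty interior. Suppose that a closed set $F\subset\mathcal K$ has interior. Its interior then contains some $f_0\in\mathcal S$. For every sufficiently small ball $U$, the set $F$ contains all $f\in\mathcal S$ equal to $f_0$ outside $U$. In each case below, this contradicts Lemma 1.

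*Parts 1 and 4.* Fix a ball $V$ with rational center $x_0$ and rational radius, and an integer $n$. Let $q>\coth(L/4)$ be rational for part 1, and let $q=1$ for part 4. Let $F$ consist of those $f$ such that

$$
\Big|\int T_f\cdot\partial_1\xi\,dx\Big|\le n\,\|\xi\|_{L^{q'}}\qquad\text{for all }\xi\in C_c^\infty(V;\mathbb R^d),
$$

where $q'$ is the conjugate exponent. This set is closed.

Center $U$ at $T_{f_0}(x_0)$. If $U$ is small enough, then $S_f(U)\subset V$ for all the modifications $f$ under consideration. Indeed, as $U$ shrinks, points of $S_f(U)$ stay bounded, and every limit point $x$ satisfies $T_{f_0}(x)=T_{f_0}(x_0)$, so $x=x_0$. Therefore

$$
\int_U(\ell_f^{\rm A})^q\,d\mu_f\le\int_U(\ell_f^{\rm B})^q\,d\mu_f\le\int_V|\partial_1T_f|^q\,d\gamma\le n^q,
$$

contradicting Lemma 1.

*Part 2.* For rational $0<\alpha<\tanh(L/4)$, let

$$
F=\{f:E_f(M)\le nM^\alpha\text{ for all }M\ge1\}.
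$$

This set is closed. For $f\in F\cap\mathcal S$, apply Lemma 2 with $V=\{\ell_f^{\rm A}\circ T_f>w\}$ and $M=2/\gamma(V)$, whenever $V$ is nonempty. This gives $\mu_f(\ell_f^{\rm A}>w)\le C_{n,\alpha}w^{-1/\alpha}$. Hence $\int(\ell_f^{\rm A})^q\,d\mu_f$ is uniformly bounded for any fixed $q\in(\coth(L/4),1/\alpha)$, contradicting Lemma 1.

*Part 3.* For rational $M>1$, let $F=\{f:E_f(M)\le n\}$, again a closed set. Lemma 2 with $V=\mathbb R^d$ bounds $\int(\ell_f^{\rm A})^2\,d\mu_f$ uniformly on $F\cap\mathcal S$. The condition $e^L>9$ is equivalent to $2>\coth(L/4)$, so this contradicts Lemma 1. Monotonicity of $E_f$ extends the conclusion to all real $M>1$. $\square$
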